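# A DIRECT CONVERGENCE PROOF FOR MANN-TYPE AND MODIFIED HYBRID STEEPEST-DESCENT METHODS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ansari, and Yao proved five strong convergence theorems for steepest-descent methods that solve a variational inequality over the nonempty fixed point set of a nonexpansive mapping. Their operator is δ-strongly accretive and λ-strictly pseudocontractive with δ + λ > 1. Their space is reflexive with a weakly sequentially continuous duality mapping, or reflexive and strictly convex with a uniformly Gâteaux differentiable norm, or uniformly smooth. We derive all five theorems, under the original conditions on the parameters and in each of the three classes of spaces, from one short argument. The usual method first proves that an auxiliary implicit path converges and then transfers this information to the iterates. We omit that stage and show directly that the asymptotic radius of the iterates is zero.

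**Keywords** Asymptotic center; Hybrid steepest-descent method; Mann-type steepest-descent method; Nonexpansive maps; Resolvent operators; Variational inequalities.

**AMS Subject Classification** 49J40; 47J20; 47H10; 47H06; 65K10.

## 1. INTRODUCTION

Let $C$ be the nonempty fixed point set of a nonexpansive mapping $T$ on a Hilbert space, and let $F$ be strongly monotone and Lipschitzian. The variational inequality for $F$ over $C$ can be solved without projecting onto $C$. Yamada [20] did so by alternating $T$ with short steps in the direction $-F$, and Xu and Kim [19] relaxed his conditions on the step sizes.

Now let $X$ be a real smooth Banach space with normalized duality mapping $J$. Let $F:X\to X$, let $T:X\to X$ be nonexpansive, and suppose that $C=\operatorname{Fix}(T)\neq\emptyset$. The corresponding problem is to find $u^*\in C$ with

$$\langle F u^*,J(u^*-q)\rangle\le 0,\quad\forall q\in C.\tag*{VI*(F,C)}$$

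Ceng, Ansari, and Yao [5] studied five algorithms for this problem when $F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$. They proved strong convergence under three different assumptions on the space:

- **(X1)** $X$ is reflexive, and $J$ is single-valued and sequentially continuous from the weak to the weak\* topology [5, Theorem 3.5];
- **(X2)** $X$ is reflexive and strictly convex, and its norm is uniformly Gâteaux differentiable [5, Theorems 4.7 and 4.8];
- **(X3)** $X$ is uniformly smooth [5, Theorems 5.6 and 5.7].

These algorithms are close to the Halpern and viscosity iterations. For reductions of one such method to another, see Suzuki [14] and Aoyama and Kimura [1]. The closest unified treatment known to us is that of Chancelier [6], which covers viscosity iterations in the same three classes of spaces; see also Aoyama and Toyoda [2].

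The proofs in [2, 5, 6], like the earlier ones in [13, 18], rest on three stages. First, an implicit path such as $z_t=t(I-F)z_t+(1-t)Tz_t$ is shown to converge to a solution $u^*$; this is Reich's theorem [12] or a variant of it. Second, the path is compared with the iterates to obtain $\limsup_n\langle Fu^*,J(u^*-x_n)\rangle\le0$. Third, a recursive inequality gives $x_n\to u^*$. The reductions in [1, 14] take the convergence of another scheme as given.

In this paper, we replace these stages by one minimization argument on the iterates. Let $p$ be a fixed point minimizing $\varphi(x)=\limsup_n\|x-x_n\|^2$. We find fixed points $q_s$ near $p$ with

$$\varphi(q_s)\le(1-\gamma s)\varphi(p)+o(s)\quad\text{as }s\to0^+,$$

where $\gamma>0$ is a constant. Hence $\varphi(p)=0$, that is, $x_n\to p$. The proof needs no limit of a path, no comparison of two approximating sequences, no Banach limit, and no prior existence theorem for VI\*(F,C). It is the same under (X1), (X2), and (X3), which enter only through two preliminary lemmas. We use no lemma from [5], and we include proofs of the classical fixed point facts that we need.

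Section 2 contains these preliminaries. Section 3 gives the convergence argument and applies it to the Mann-type method. Sections 4 and 5 check its hypotheses for the modified hybrid methods and their resolvent versions.

## 2. PRELIMINARIES

**Throughout the paper**, $X$ is a real Banach space satisfying one of (X1)–(X3), and $T:X\to X$ is nonexpansive with $C=\operatorname{Fix}(T)\ne\emptyset$. The mapping $F:X\to X$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive, where $\delta,\lambda\in(0,1)$ and $\delta+\lambda>1$. With $f=I-F$, these two properties say that, for all $x,y\in X$,

$$\delta\|x-y\|^2\le\langle Fx-Fy,J(x-y)\rangle\le\|x-y\|^2-\lambda\|f(x)-f(y)\|^2 .$$

Thus, as observed in [5],

$$\|f(x)-f(y)\|\le(1-\gamma)\|x-y\|,\qquad\text{where }\gamma=1-\sqrt{(1-\delta)/\lambda}\in(0,1).$$

This is the only property of $F$ that we use. It implies that $F$ is Lipschitzian and that $\langle Fx-Fy,J(x-y)\rangle\ge\gamma\|x-y\|^2$. In particular, VI\*(F,C) has at most one solution: adding the inequalities for two solutions $p,p'$ gives $\gamma\|p-p'\|^2\le0$.

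We recall some textbook facts [15]. If the norm is uniformly Gâteaux differentiable, then $J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets. If $X$ is uniformly smooth, then it is reflexive and $J$ is single-valued and norm-to-norm uniformly continuous on bounded sets. In every smooth space,

$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$

Finally, let $\psi$ be a continuous convex function on a nonempty closed convex subset of a reflexive space. If $\psi$ is coercive or the subset is bounded, then the minimizers of $\psi$ form a nonempty bounded closed convex set.

The first lemma is a form of a well-known lemma of Xu [17].

**Lemma 2.1.** *Let $s_n,e_n\ge0$, $b_n\in[0,1]$, and $c_n\in\mathbb R$, with $\sum b_n=\infty$ and $\sum e_n<\infty$. If $s_{n+1}\le(1-b_n)s_n+b_nc_n+e_n$ for all $n$, then $\limsup_n s_n\le\limsup_n c_n$.*

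*Proof.* Let $c>\limsup_n c_n$. For all large $N$ and all $n\ge N$, induction gives

$$s_{n+1}-c\le|s_N-c|\prod_{k=N}^n(1-b_k)+\sum_{k\ge N}e_k.$$

Let $n\to\infty$ and then $N\to\infty$. □

**Lemma 2.2.** *If $\{x_n\}$ is bounded and $p,h\in X$, then*

$$\sup_n|\langle h,J(x-x_n)-J(p-x_n)\rangle|\to0\quad\text{as }x\to p.$$

*Proof.* Under (X2) or (X3), this follows from the uniform continuity of $J$ recalled above. If it failed under (X1), there would be bounded sequences with $y_k-z_k\to0$ and $\inf_k|\langle h,Jy_k-Jz_k\rangle|>0$. Along a subsequence, both converge weakly to the same point $w$. Then $Jy_k$ and $Jz_k$ both converge weak\* to $Jw$, a contradiction. □

The next lemma is classical. Case (X1) is Opial's argument [11], and case (X2) is the nearest point argument also used in [5]. Case (X3) is due to Baillon [3] and uses Kirk's minimal invariant sets [7].

**Lemma 2.3.** *Every nonempty bounded closed convex set $K$ with $T(K)\subset K$ meets $C$.*

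*Proof.* Under (X2), a given $q\in C$ has exactly one nearest point $w$ in $K$. Since $\|Tw-q\|\le\|w-q\|$, we have $Tw=w$.

In the other cases, fix $y\in K$ and let $y_n\in K$ be the fixed point of the contraction $x\mapsto\frac1ny+(1-\frac1n)Tx$. Then $y_n-Ty_n\to0$. After passing to a subsequence, $y_n\rightharpoonup w\in K$ and $\|y_n-w\|$ converges. The continuous convex function $r(x)=\limsup_n\|x-y_n\|^2$ satisfies $r(Tx)\le r(x)$.

Under (X1), inequality (2.1) gives $r(x+h)\ge r(x)+2\langle h,J(x-w)\rangle$ for all $x,h$. Taking $h=(Tw-w)/2$, we get

$$r(w)\ge r(Tw)\ge r(w+h)+2\|h\|^2\ge r(w)+2\|h\|^2.$$

Hence $Tw=w$.

Under (X3), Zorn's lemma and weak compactness allow us to assume from the outset that $K$ is minimal among the sets in the statement. The minimizers of $r$ on $K$ form such a set, so $r$ equals a constant $\rho$ on $K$. After a translation, $w=0$, and thus $\|y_n\|^2\to\rho$. By (2.1) and the uniform continuity of $J$, as $t\to0^+$,

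$$\|(1+t)x-y_n\|^2+\|(1-t)x-y_n\|^2\le2\|x-y_n\|^2+o(t),$$

uniformly in $n$ and $x\in K$. Let $n\to\infty$. Since $(1-t)x\in K$ and the norm is weakly lower semicontinuous, $(1+t)^2\|x\|^2+\rho\le2\rho+o(t)$. Taking $x=y_m$ and letting $m\to\infty$ yields $2t\rho\le o(t)$. Hence $\rho=0$, so $y_n\to w$ and $Tw=w$. □

**Lemma 2.4.** *Let $\{x_n\}\subset X$ and $\{c_n\}\subset\mathbb R$ be bounded, with $x_n-Tx_n\to0$. Let $B$ be $X$ or a closed ball centered at a point of $C$. Then*

$$\psi(x)=\limsup_n\big(\|x-x_n\|^2+c_n\big)$$

*attains its minimum over $B$ at a point of $C$.*

*Proof.* The function $\psi$ is continuous, convex, and coercive. Moreover, $\psi(Tx)\le\psi(x)$ and $T(B)\subset B$. Hence Lemma 2.3 applies to the set of minimizers. □

**Remark 2.5.** In [5, Remark 3.3], condition (X1) is also read with the duality mapping $J_\omega$ of a gauge $\omega$ in place of $J$. This reading is covered too. We have $Jx=\|x\|\,\omega(\|x\|)^{-1}J_\omega x$ for $x\neq0$, so in Lemma 2.2 it suffices to choose the subsequence so that the norms also converge. In case (X1) of Lemma 2.3, replace $\|\cdot\|^2$ by $\int_0^{\|\cdot\|}\omega$, whose derivative is $J_\omega$.

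## 3. MANN-TYPE STEEPEST-DESCENT METHOD

The first algorithm of [5] is the following.

**Algorithm 3.1.** Given $x_0\in X$ and $\lambda_n,\mu_n\in(0,1)$, put

$$y_n=\lambda_nx_n+(1-\lambda_n)Tx_n,\qquad x_{n+1}=y_n-\lambda_n\mu_nFx_n,\qquad n\ge0.$$

We state the convergence argument in a form that serves all five algorithms. In four of them $x_{n+1}=w_n$, and condition (b) below is automatic.

**Proposition 3.2.** *Let $X,T,F$ be as in Section 2, and let $a_n\in(0,1]$ with $\sum a_n=\infty$. Let $x_n,u_n,v_n\in X$ and $w_n=(1-a_n)u_n+a_nf(v_n)$. Suppose that, for all $n\ge0$ and $q\in C$,*

*(a) $\|u_n-q\|\le\|x_n-q\|$ and $\|v_n-q\|\le\|x_n-q\|$;*

*(b) $\langle w_n-x_{n+1},J(x_{n+1}-q)\rangle\ge0$.*

*Then $\{x_n\}$ is bounded. If moreover $x_n-Tx_n\to0$, then $\{x_n\}$ converges strongly, and its limit is the unique solution of* VI\*(F,C).

*Proof.* **Step 1: The basic estimate.** Fix $q\in C$ and write $d_n=\|x_n-q\|$. By (b), $d_{n+1}^2\le\langle w_n-q,J(x_{n+1}-q)\rangle$. Using (a) and $f(v_n)-q=f(v_n)-f(q)-Fq$, we obtain

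$$d_{n+1}^2\le(1-a_n)d_nd_{n+1}+a_n\langle f(v_n)-q,J(x_{n+1}-q)\rangle\tag{3.1}$$

$$\phantom{d_{n+1}^2}\le(1-\gamma a_n)d_nd_{n+1}+a_n\langle Fq,J(q-x_{n+1})\rangle.\tag{3.2}$$

Hence $d_{n+1}\le(1-\gamma a_n)d_n+a_n\|Fq\|$, and so $d_n\le\max\{d_0,\|Fq\|/\gamma\}$. This proves boundedness.

Put

$$\varphi(x)=\limsup_n\|x-x_n\|^2,\qquad g_n(x)=2\langle Fx,J(x-x_n)\rangle-\gamma\|x-x_n\|^2.$$

Since $2d_nd_{n+1}\le d_n^2+d_{n+1}^2$, inequality (3.2) gives $d_{n+1}^2\le d_n^2+a_ng_{n+1}(q)$. For any $s>0$, this is equivalent to

$$d_{n+1}^2\le\frac{s}{s+a_n}\,d_n^2+\frac{a_n}{s+a_n}\big(d_{n+1}^2+s\,g_{n+1}(q)\big).$$

As $\sum a_n/(s+a_n)=\infty$, Lemma 2.1 yields

$$\varphi(q)\le\limsup_n\big(\|q-x_n\|^2+s\,g_n(q)\big),\quad\forall q\in C,\ s>0.\tag{3.3}$$

**Step 2: Convergence.** Assume that $x_n-Tx_n\to0$. By Lemma 2.4, some $p\in C$ minimizes $\varphi$ over $X$. For $s\in(0,1)$, put

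$$\psi_s(x)=\limsup_n\big(\|x-x_n\|^2+s\,g_n(p)\big).$$

By Lemma 2.4 again, some $q_s\in C$ minimizes $\psi_s$ over the closed ball with center $p$ and radius $s\|Fp\|$. This ball contains $p-sFp$.

Let $s\to0^+$. Then $q_s\to p$, so Lemma 2.2 and the continuity of $F$ give $\sup_n|g_n(q_s)-g_n(p)|\to0$. Also, by (2.1) and Lemma 2.2,

$$\|p-sFp-x_n\|^2\le\|p-x_n\|^2-2s\langle Fp,J(p-x_n)\rangle+o(s)$$

uniformly in $n$. The duality term cancels when $s\,g_n(p)$ is added, so $\psi_s(p-sFp)\le(1-\gamma s)\varphi(p)+o(s)$. Using in turn the choice of $p$, inequality (3.3), the choice of $q_s$, and the last estimate, we get

$$\varphi(p)\le\varphi(q_s)\le\psi_s(q_s)+o(s)\le\psi_s(p-sFp)+o(s)\le(1-\gamma s)\varphi(p)+o(s).$$

Therefore $\varphi(p)=0$, that is, $x_n\to p$.

**Step 3: The limit solves the problem.** By (a), $v_n\to p$. For any $q\in C$, inequality (3.1) gives

$$d_{n+1}^2-d_n^2\le2a_n\big[\langle f(v_n)-q,J(x_{n+1}-q)\rangle-d_nd_{n+1}\big].$$

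The bracket tends to $-\langle Fp,J(p-q)\rangle$. This limit cannot be negative, for then $\sum a_n=\infty$ would force $d_n^2\to-\infty$. Thus $p$ solves VI\*(F,C). Uniqueness was shown in Section 2. □

**Remark 3.3.** Minimizing an asymptotic distance over an invariant set is the method that Reich [12] and Morales [9] applied to the implicit path; see the account in [8, Section 3]. Finding fixed points in invariant sets defined by distance constraints is an idea familiar from Bruck [4]. What we believe to be new is the combination of (3.3) with the second minimization in Step 2, which makes the method work on the iterates themselves.

Convergence of the path is a special case of Step 2. Indeed, suppose that $Fx_n=k_n(Tx_n-x_n)$ with $0<k_n\to\infty$. For $q\in C$ we have $\langle Fx_n,J(x_n-q)\rangle\le0$, and hence $\gamma\|x_n-q\|^2\le\langle Fq,J(q-x_n)\rangle$. So $\{x_n\}$ is bounded, $x_n-Tx_n\to0$, and (3.3) holds trivially because $g_n(q)\ge0$.

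From now on it remains only to check (a), (b), and $x_n-Tx_n\to0$. The estimates for the last condition are standard; compare [5, 6, 16]. Whenever (a) and (b) hold, $\{x_n\}$, $\{v_n\}$, and their images under $T$ and $F$ are bounded. We write $M$ for constants independent of $n$.

**Theorem 3.4.** *Let $X,T,F$ be as in Section 2, and let $\{x_n\}$ be generated by Algorithm 3.1. Suppose that*

*(i) $\lambda_n\to0$ and $\sum\lambda_n\mu_n=\infty$;*

*(ii) $\sum|\lambda_{n+1}-\lambda_n|<\infty$;*

*(iii) $\sum|\mu_{n+1}-\mu_n|<\infty$ or $\mu_n/\mu_{n+1}\to1$.*

*Then $\{x_n\}$ converges strongly to the unique solution of* VI\*(F,C).

*Proof.* Put $a_n=\lambda_n\mu_n$. Then $x_{n+1}=S_nx_n$, where

$$S_n=a_nf+(\lambda_n-a_n)I+(1-\lambda_n)T.$$

Thus (a) and (b) hold with $v_n=x_n$ and with $u_n$ a convex combination of $x_n$ and $Tx_n$. The mapping $S_n$ is $(1-\gamma a_n)$-Lipschitzian, and

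$$S_n-S_{n-1}=(\lambda_n-\lambda_{n-1})(I-T)-(a_n-a_{n-1})F.$$

Consequently,

$$\|x_{n+1}-x_n\|\le(1-\gamma a_n)\|x_n-x_{n-1}\|+M|\lambda_n-\lambda_{n-1}|+M\lambda_n|\mu_n-\mu_{n-1}|.$$

The last term equals $Ma_n|1-\mu_{n-1}/\mu_n|$. By (iii), it is either summable or $o(a_n)$. Lemma 2.1 therefore gives $x_{n+1}-x_n\to0$. Since

$$x_{n+1}-Tx_n=\lambda_n(x_n-Tx_n-\mu_nFx_n)\to0,$$

we have $x_n-Tx_n\to0$, and Proposition 3.2 applies. □

**Remark 3.5.** Theorem 3.4 contains [5, Theorem 3.5]. That result assumes (X1) and $\lambda_n/\mu_n\to0$, which implies $\lambda_n\to0$.

## 4. MODIFIED HYBRID STEEPEST-DESCENT METHOD

In the next two algorithms of [5], $x_0\in X$ is arbitrary and $\alpha_n,\lambda_n,\mu_n\in(0,1]$. The implicit equations have unique solutions by the contraction principle.

**Algorithm 4.1.** For $n\ge1$, put

$$y_n=Tx_{n-1}-\lambda_n\mu_nF(Tx_{n-1}),\qquad x_n=\alpha_ny_n+(1-\alpha_n)Tx_n.$$

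**Algorithm 4.2.** For $n\ge0$, put

$$y_n=\alpha_nx_n+(1-\alpha_n)Ty_n,\qquad x_{n+1}=Ty_n-\lambda_n\mu_nF(Ty_n).$$

**Theorem 4.3.** *Let $X,T,F$ be as in Section 2. If $\alpha_n\to0$ and $\sum\lambda_n\mu_n=\infty$, then the sequence $\{x_n\}$ generated by Algorithm 4.1 converges strongly to the unique solution of* VI\*(F,C).

*Proof.* Take $a_n=\lambda_{n+1}\mu_{n+1}$ and $u_n=v_n=Tx_n$. Then (a) holds and $w_n=y_{n+1}$. Condition (b) follows because, for $q\in C$,

$$\alpha_n\langle y_n-x_n,J(x_n-q)\rangle=(1-\alpha_n)\langle x_n-Tx_n,J(x_n-q)\rangle\ge0.$$

Hence $\{x_n\}$ and $\{y_n\}$ are bounded, and $x_n-Tx_n=\alpha_n(y_n-Tx_n)\to0$. Apply Proposition 3.2. □

**Theorem 4.4.** *Let $X,T,F$ be as in Section 2. If $\alpha_n\to0$, $\lambda_n\to0$, and $\sum\lambda_n\mu_n=\infty$, then the sequence $\{x_n\}$ generated by Algorithm 4.2 converges strongly to the unique solution of* VI\*(F,C).

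*Proof.* For $q\in C$, we have $\|y_n-q\|\le\alpha_n\|x_n-q\|+(1-\alpha_n)\|y_n-q\|$, and so $\|y_n-q\|\le\|x_n-q\|$. Thus (a) and (b) hold with $a_n=\lambda_n\mu_n$ and $u_n=v_n=Ty_n$. By boundedness,

$$\|x_{n+1}-Tx_{n+1}\|\le\|x_{n+1}-Ty_n\|+\|y_n-x_{n+1}\|\le2a_n\|Fv_n\|+\alpha_n\|x_n-v_n\|\to0.$$

Apply Proposition 3.2. □

**Remark 4.5.** Under (X2), Theorems 4.3 and 4.4 are [5, Theorems 4.7 and 4.8].

## 5. MODIFIED HYBRID STEEPEST-DESCENT METHOD WITH RESOLVENT OPERATORS

Let $A$ be an $m$-accretive operator in $X$ with $C=A^{-1}(0)\ne\emptyset$. For each $r>0$, the resolvent $R_r=(I+rA)^{-1}$ is a nonexpansive self-mapping of $X$ with fixed point set $C$ [15]. Since $(x-R_rx)/r\in AR_rx$, we have $R_rx=R_t\big(R_rx+\frac tr(x-R_rx)\big)$. Therefore

$$\|R_rx-R_tx\|\le|1-t/r|\,\|x-R_rx\|,\quad\forall r,t>0.\tag{5.1}$$

In the last two algorithms of [5], $x_0\in X$, $r_n>0$, and $\alpha_n,\lambda_n,\mu_n\in(0,1)$.

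**Algorithm 5.1.** For $n\ge0$, put

$$y_n=\alpha_nx_n+(1-\alpha_n)R_{r_n}x_n,\qquad x_{n+1}=R_{r_n}y_n-\lambda_n\mu_nF(R_{r_n}y_n).$$

**Algorithm 5.2.** For $n\ge0$, put

$$y_n=\alpha_nx_n+(1-\alpha_n)R_{r_n}x_n,\qquad x_{n+1}=y_n-\lambda_nFy_n.$$

**Theorem 5.3.** *Let $X,F$ be as in Section 2, and let $A$ be $m$-accretive with $C=A^{-1}(0)\neq\emptyset$. Let $\{x_n\}$ be generated by Algorithm 5.1 or Algorithm 5.2; in the latter case, set $\mu_n=1$. Suppose that*

*(i) $\lambda_n\to0$ and $\sum\lambda_n\mu_n=\infty$;*

*(ii) $r_n\ge\epsilon>0$ and $0<\underline\alpha\le\alpha_n\le\overline\alpha<1$ for all $n$;*

*(iii) $\sum\big(|\alpha_{n+1}-\alpha_n|+|\lambda_{n+1}-\lambda_n|+|\mu_{n+1}-\mu_n|+|r_{n+1}-r_n|\big)<\infty$.*

*Then $\{x_n\}$ converges strongly to a zero of $A$, which is the unique solution of* VI\*(F,C).

*Proof.* Put $T=R_\epsilon$, $a_n=\lambda_n\mu_n$, and $W_n=\alpha_nI+(1-\alpha_n)R_{r_n}$. Let $V_n=R_{r_n}W_n$ for Algorithm 5.1 and $V_n=W_n$ for Algorithm 5.2. Each $V_n$ is nonexpansive and fixes every point of $C$, and $x_{n+1}=(I-a_nF)V_nx_n$. Thus (a) and (b) hold with $u_n=v_n=V_nx_n$.

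For $q\in C$, we have $\|x-R_rx\|\le2\|x-q\|$. Hence (5.1) gives

$$\|R_{r_n}x-R_{r_{n-1}}x\|\le\tfrac2\epsilon|r_n-r_{n-1}|\,\|x-q\|.$$

It follows that, for either choice of $V_n$,

$$\|V_nx-V_{n-1}x\|\le\big(2|\alpha_n-\alpha_{n-1}|+\tfrac4\epsilon|r_n-r_{n-1}|\big)\|x-q\|.$$

The mapping $I-a_nF=(1-a_n)I+a_nf$ is $(1-\gamma a_n)$-Lipschitzian, so

$$\|x_{n+1}-x_n\|\le(1-\gamma a_n)\|x_n-x_{n-1}\|+M\big(|\alpha_n-\alpha_{n-1}|+|r_n-r_{n-1}|+|a_n-a_{n-1}|\big).$$

By (iii) and Lemma 2.1, $x_{n+1}-x_n\to0$. Since $x_{n+1}-v_n=-a_nFv_n\to0$, we obtain $x_n-v_n\to0$.

Put $\eta_n=\|x_n-R_{r_n}x_n\|$. For Algorithm 5.2, $(1-\alpha_n)\eta_n=\|x_n-v_n\|$. For Algorithm 5.1,

$$\eta_n\le\|x_n-v_n\|+\|y_n-x_n\|=\|x_n-v_n\|+(1-\alpha_n)\eta_n.$$

In both cases, (ii) gives $\eta_n\to0$. By (5.1), $\|x_n-Tx_n\|\le2\eta_n\to0$, and Proposition 3.2 applies. □

**Remark 5.4.** Under (X3), Theorem 5.3 contains [5, Theorems 5.6 and 5.7].

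**Remark 5.5.** The proofs in Sections 3–5 use only reflexivity, smoothness, and the conclusions of Lemmas 2.2 and 2.3. The recent preprint [10] states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive space has a fixed point. Granting that result, the theorems above hold in every reflexive space with a uniformly Gâteaux differentiable norm. None of our proofs depends on it.

## REFERENCES

1. K. Aoyama and Y. Kimura (2011). A note on the hybrid steepest descent methods. arXiv:1101.0881.
2. K. Aoyama and M. Toyoda (2018). Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757.
3. J.-B. Baillon (1979). Quelques aspects de la théorie des points fixes dans les espaces de Banach I, II. *Séminaire d'Analyse Fonctionnelle (1978–1979)*, Exp. 7–8. École Polytechnique, Palaiseau.
4. R.E. Bruck (1973). Properties of fixed-point sets of nonexpansive mappings in Banach spaces. *Trans. Am. Math. Soc.* 179:251–262.
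5. L.-C. Ceng, Q.H. Ansari, and J.-C. Yao (2008). Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces. *Numer. Funct. Anal. Optim.* 29:987–1033.
6. J.-P. Chancelier (2007). Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces. arXiv:0712.1172.
7. W.A. Kirk (1965). A fixed point theorem for mappings which do not increase distances. *Am. Math. Monthly* 72:1004–1006.
8. U. Kohlenbach and A. Sipoş (2018). The finitary content of sunny nonexpansive retractions. arXiv:1812.04940.
9. C.H. Morales (1990). Strong convergence theorems for pseudo-contractive mappings in Banach space. *Houston J. Math.* 16.
10. OpenAI (2026). Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math.
11. Z. Opial (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* 73:591–597.
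12. S. Reich (1980). Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* 75:287–292.
13. N. Shioji and W. Takahashi (1997). Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Am. Math. Soc.* 125:3641–3645.
14. T. Suzuki (2007). Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* 325:342–352.
15. W. Takahashi (2000). *Nonlinear Functional Analysis: Fixed Point Theory and its Applications.* Yokohama Publishers, Yokohama.
16. R. Wittmann (1992). Approximation of fixed points of nonexpansive mappings. *Arch. Math.* 58:486–491.
17. H.K. Xu (2002). Iterative algorithms for nonlinear operators. *J. London Math. Soc.* 66:240–256.
18. H.K. Xu (2004). Viscosity approximation methods for nonexpansive mappings. *J. Math. Anal. Appl.* 298:279–291.
19. H.K. Xu and T.H. Kim (2003). Convergence of hybrid steepest-descent methods for variational inequalities. *J. Optim. Theory Appl.* 119:185–201.
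20. I. Yamada (2001). The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications* (D. Butnariu, Y. Censor, and S. Reich, eds.). Elsevier, pp. 473–504.
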